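# Large-Depth Memory of the Mamba Volterra Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The dense-token limit of a Mamba block is a Volterra equation whose kernel favors recent tokens. We show that at large depth its solution depends on the opposite end of the sequence. For a class of blocks that confine tokens to a spherical cap, the influence of position $\xi$ at depth $t$ decays like $e^{-c\xi t}$, up to a power $t^\mu$ whose exponent involves neither the decay rate nor the rotation. The cause is the missing row normalization: early tokens have little to read, so they move slowly. The flow therefore retains at most $\lfloor\mu\rfloor$ Taylor coefficients of its input, all taken at the first token. It approximates the $T$-token system up to depth $T^{1/\mu}$, and at all depths if $\mu<1$, whereas earlier estimates reach depth $\log T$. For non-integer $\mu$ these conclusions are optimal in the class. For Mamba-2 with $\mu<2$, solutions approach a self-similar profile selected by the first token. We also construct open sets of weights for which the dense-token and long-depth limits exist in both orders and differ.

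## 1. Introduction

Chang, Tsai, Wertheimer and Ye [2] model a single-head Mamba block as a particle system on the sphere and identify its dense-token limit as a causal Volterra equation. Its kernel $e^{-a(x-\xi)}$ gives each layer a memory horizon $1/a$. In causal attention with identity values, token 1 is stationary and attracts the others [8]. In the Mamba block it generically moves [2, Proposition 3], and the experiments in [2] find no collapse onto its initial position. Yet the Volterra equation freezes the point $x=0$ exactly. This leads to our question: *which part of its input does the Volterra flow remember at large depth, and what becomes of the motion of token 1?*

The available estimates cannot decide this. The error bounds in [2, 3] grow like $e^{Lt}$, so they connect the limit to $T$ tokens only for $t=O(\log T)$. Depth in the limit equation has been rescaled by a factor of order $T$, and token 1 needs $t\asymp T$ to move appreciably.

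We answer the question for *confining* blocks, in which a token with a frozen past would forget its own initial value. The full system need not contract, and it may have several attractors or fail to converge. A token at position $x$ relaxes at a rate comparable to $x$, so at depth $t$ only the positions $x\lesssim1/t$ still hold their input. This shrinking layer drives the rest of the sequence, however short the memory horizon is.

Our results are: (i) a nonlinear influence bound, governed by one exponent $\mu$, which reduces the memory of the flow to finitely many derivatives at $x=0$ and replaces $e^{Lt}$ by a power of $t$ (Theorem 1 and Corollary 2); (ii) a self-similar description of Mamba-2 at large depth (Theorem 3); and (iii) lower bounds and examples showing that the exponents are optimal and that the two limits can fail to commute as soon as $\mu>1$ (Theorems 4 and 5).

## 2. Mamba Blocks as Averaging Systems

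We use the fixed-clock model of [2]. Tokens lie on the sphere $\|u\|^2=d$, with tangent projector $P_u=I-uu^\top/d$. The weights are $S_B,S_C\in\mathbb R^{N\times d}$, $S_x\in\mathbb R^{P\times d}$ and $S_o\in\mathbb R^{d\times P}$. The value map and content kernel are

$$V(v)=S_o\,\mathrm{SiLU}(S_xv),\qquad \kappa(s;u,v)=\langle \mathrm{SiLU}(S_Cu),\mathcal R_\theta(s)\,\mathrm{SiLU}(S_Bv)\rangle,$$

where $\mathcal R_\theta(s)$ rotates the $m$th coordinate plane by $\theta[m]s$. Mamba-2 is the case $\theta=0$. Given a mesh $0=s_0<\dots<s_T=1$, put $\delta_i=s_i-s_{i-1}$ and $\delta=\max_i\delta_i$. The particle system [2, Eq. (3)] is

$$\dot u_i=P_{u_i}\sum_{j\le i}\delta_j\,e^{-a(s_i-s_j)}\kappa(s_i-s_j;u_i,u_j)V(u_j).$$

The Volterra equation [2, Eq. (4)] replaces the sum by an integral.

**Projective coordinates.** Fix a unit vector $\mathbf e$, and write $w_\parallel=\langle \mathbf e,w\rangle$ and $w_\perp=w-w_\parallel\mathbf e$. On the hemisphere around $\mathbf e$, use the coordinates $y=u_\perp/u_\parallel$ and $z=v_\perp/v_\parallel$ in $\mathbb R^{d-1}$. Where $V_\parallel>0$, define

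$$g(z)=\frac{V_\perp(v)}{V_\parallel(v)},\qquad k(s;y,z)=e^{-as}\kappa(s;u,v)\frac{V_\parallel(v)}{u_\parallel},\qquad f(s;y,z)=k(s;y,z)\,(g(z)-y).$$

The two systems become exactly

$$\dot y_i=\sum_{j\le i}\delta_j\,f(s_i-s_j;y_i,y_j),\tag{1}$$

$$\partial_ty(x,t)=\int_0^xf\big(x-\xi;\,y(x,t),y(\xi,t)\big)\,d\xi,\qquad x\in[0,1].\tag{2}$$

We write $y^{(T)}$ for the interpolant equal to $y_i$ on $(s_{i-1},s_i]$ and to $y_1$ at $0$.

**Confining blocks.** Let $K\subset\mathbb R^{d-1}$ be compact and convex with nonempty interior, and fix any Euclidean norm $|\cdot|$ on $\mathbb R^{d-1}$. Set

$$\alpha(s)=\min_{y,z\in K,\ |h|=1}-\langle h,D_yf(s;y,z)h\rangle,\qquad \beta(s)=\max_{y,z\in K}\|D_zf(s;y,z)\|.$$

The block is *confining on $K$* if $V_\parallel>0$ over $K$ and

$$g(K)\subset K,\qquad k>0\ \text{ on }[0,1]\times K^2,\qquad \alpha>0\ \text{ on }[0,1].\tag{3}$$

It has *exponent* $\mu>0$ if $\beta(0)\le\mu\,\alpha(0)$. Since only lag zero enters, the exponent does not depend on $a$ or $\theta$.

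The last condition in (3) follows from the others whenever $|\nabla_y\log k|\operatorname{diam}K<1$. No smallness is required of $\beta$. Lemma 6 shows that every smooth map from a ball into its interior is $C^1$-close to the map $g$ for an open set of confining weights. In particular, the cap can be almost a hemisphere.

Inputs are Borel maps $y_0:[0,1]\to K$, and solutions then remain in $K$ (Appendix A). Constants $c,C>0$ may depend on the block, including $a$, but not on $x$, $t$ or the mesh.

## 3. Main Result: Memory Concentrates at the First Token

**Theorem 1 (Influence across depth)** *Let the block be confining with exponent $\mu$. Any two solutions of (2) satisfy $|y-\tilde y|(\cdot,t)\le G_t|y_0-\tilde y_0|$ for all $t\ge0$, where*

$$\boxed{G_tw(x)=e^{-cxt}w(x)+C\,t\,(1+xt)^{\mu-1}\int_0^xe^{-c\xi t}\,w(\xi)\,d\xi.}\tag{4}$$

*The bound also holds with $\tilde y=y^{(T)}$, on any mesh, after adding $C\delta\,t(1+xt)^{\mu-1}$ to the right side.*

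One layer discounts a source by its lag $x-\xi$, while the deep flow discounts it by its absolute position $\xi$. The proof (Appendix B) builds a separate supersolution for each source position.

**Corollary 2 (Finite memory and depth of validity)** *Under the same hypothesis:*

*(i) If $|y_0-\tilde y_0|\le Mx^m$ with $m\ge0$, then*

$$|y-\tilde y|(x,t)\le C_mM\,x^m(1+xt)^{\mu-1-m}.$$

*Hence smooth inputs with the same first $\lfloor\mu\rfloor$ Taylor coefficients at $0$ give solutions that merge as $t\to\infty$. They merge uniformly if $\mu\ge1$, and in $L^1$ if $\mu<1$.*

*(ii) For all $t\ge0$,*

$$\|y^{(T)}(t)-y(t)\|_\infty\le C(1+t)^{\max(\mu-1,0)}\big(\|y_0^{(T)}-y_0\|_\infty+t\delta\big).$$

*(iii) Suppose $y_0$ has bounded variation and $y_i(0)=y_0(s_i)$. Then, with $C$ depending also on the variation,*

$$\|y^{(T)}(t)-y(t)\|_{L^1}\le C\delta(1+t)^\mu.$$

*If $\mu<1$, this error is at most $C\delta^{1-\mu}$ for all $t\ge0$.*

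For $\mu<2$, only the value $y_0(0)$ of a Lipschitz input can survive. In Mamba-2 the resulting solution has a simple form. Write $f_0=f(0;\cdot,\cdot)$ and $k_0=k(0;\cdot,\cdot)$.

**Theorem 3 (Self-similar profile)** *Let $\theta=0$, and let the block be confining with exponent $\mu<2$. For each $p\in K$, the equation*

$$U'(\zeta)=\int_0^1f_0\big(U(\zeta),U(\xi\zeta)\big)\,d\xi,\qquad U(0)=p,\tag{5}$$

*has a unique solution $U_p:[0,\infty)\to K$, and $|U_p'(\zeta)|\le C(1+\zeta)^{\mu-2}$. For every Lipschitz input with $y_0(0)=p$,*

$$\Big|y(x,t)-U_p\Big(t\,\frac{e^{ax}-1}{a}\Big)\Big|\le C(1+\operatorname{Lip}y_0)\,x\,(1+xt)^{\mu-2}\log(2+xt).\tag{6}$$

*The right side tends to zero uniformly in $x$ as $t\to\infty$.*

The profile does not depend on $a$. The memory horizon instead sets an exchange rate between position and depth: for $ax\gg1$, advancing one horizon along the sequence has about the same effect as multiplying the depth by $e$.

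**Remark (the motion of token 1).** Suppose also that $k_0(y,z)=k_1(y)k_2(z)$ with positive factors, as happens with one active state channel. Put $\omega(\zeta)=\int_0^\zeta k_2(U)$ and $\bar g=\omega^{-1}\int_0^\zeta k_2(U)g(U)$. Equation (5) reads $U'=k_1(U)(\omega/\zeta)(\bar g-U)$, so $U-\bar g=O(\zeta^{\mu-2})$. Differentiating $\bar g$ gives

$$\frac{d\bar g}{d\log\omega}=g(U)-\bar g=g(\bar g)-\bar g+O(\zeta^{\mu-2}),\qquad \log\omega=\log\zeta+O(1).$$

Up to a positive factor, $g(y)-y$ is the vector field of token 1 in (1). Thus the limit freezes token 1, and every other token asymptotically follows its equation of motion in logarithmic depth.

## 4. Examples and Discussion

The next result shows that the powers of $t$ above occur in the nonlinear flow, with SiLU weights and for any memory horizon.

**Theorem 4 (Lower bounds)** *Let $a>0$, $0<\nu<\mu$ and $d=2$. There is a nonempty open set of weights and frequencies for which the block is confining with exponent $\mu$ and $g$ has a fixed point $y_*\in\operatorname{int}K$ with the following property. For some $c,t_0>0$, every input $y_0\ge y_*$ satisfies*

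$$y(x,t)-y_*\ge c\min\Big\{1,\ t^\nu\int_0^{1/t}(y_0-y_*)\,d\xi\Big\},\qquad x\ge\tfrac12,\quad t\ge t_0.\tag{7}$$

*The same holds for $y^{(T)}$ when $t_0\le t\le1/\delta$. Consequently:*

*(i) For $0\le m<\nu-1$ and small $\varepsilon>0$, the solutions with inputs $y_*$ and $y_*+\varepsilon x^m$ do not merge.*

*(ii) There is a continuous input of bounded variation with the following errors when sampled on uniform meshes with $T=2^n$ large. If $\nu>1$, the $L^1$ error is at least $c$ at depth $(T\log^2T)^{1/\nu}$. If $\nu<1$, it is at least $cT^{\nu-1}/\log^2T$ at depth $T$.*

Taking $\nu$ close to $\mu$ shows that, for non-integer $\mu$, neither the count $\lfloor\mu\rfloor$ nor the exponents in Corollary 2(iii) can be improved in this class.

For $\mu<1$, the approximation is uniform in depth. This can fail for any larger exponent $\mu>1$. When $k_0\equiv1$, equation (5) becomes

$$\zeta U''+(1+\zeta)U'=g(U)-U.$$

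The profile therefore has inertia, and it can overshoot the equilibrium at which token 1 stops.

**Theorem 5 (Non-commuting limits and logarithmic rotation)** *Let $a>0$ and $1<\mu<2$. Each statement holds on a nonempty open set of Mamba-2 weights that are confining with exponent $\mu$.*

*(i) For $d=2$, there are an open interval $I$ and points $y_{\rm P}\ne y_{\rm V}$ such that, for every Lipschitz input with $y_0(0)\in I$, sampled on uniform meshes, and every $x\in(0,1]$,*

$$\lim_{T\to\infty}\lim_{t\to\infty}y^{(T)}(x,t)=y_{\rm P},\qquad \lim_{t\to\infty}\lim_{T\to\infty}y^{(T)}(x,t)=y_{\rm V}.$$

*(ii) For $d=3$, every Lipschitz input with $3/4<|y_0(0)|<5/4$ and every $x\in(0,1]$, the point $y(x,t)$ eventually stays in an annulus around the origin, and its angle is of order $\log t$. The loop $p\mapsto U_p(\zeta)$, $|p|=1$, winds once around the origin for every $\zeta$, so the dependence on the first token never fades.*

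The estimates in [2, 3] hold for all weights, while ours need confinement. Some restriction is necessary: at a consensus $y_*$ with $\int_0^xk(s;y_*,y_*)\,ds<0$, the linearized equation amplifies a perturbation at $x$ exponentially. Positivity of $k$ can be relaxed. Theorem 1 uses only that the solutions stay in $K$, that $\alpha(0)>0$, and that $\int_0^x\alpha>0$ for $x>0$. We have not tested these conditions on pretrained heads. We prove optimality of the depth $T^{1/\mu}$ for inputs of bounded variation, and leave it open for exactly sampled Lipschitz inputs.

The closest results on first tokens in Mamba concern finitely many tokens and a linear value map. Nguyen et al. [10] prove exponential attraction to token 1, and Cheng et al. [4] give position-dependent bounds at finite depth. In both attraction results token 1 is stationary. Here it moves, and it controls the output even when no token approaches its initial value. Duerinckx, Geshkovski and Rossi [5] derive a primacy effect for row-normalized attention from $O(1/T)$ correlations, with errors exponential in depth. The variable $e^{ax}-1$ also appears in their solution of a linear correlation equation. The constant-coefficient operator $w\mapsto-xw+\mu\int_0^xw$ underlying (4) is classical [7]. Its adjoint generates a self-similar fragmentation, whose power laws go back to Filippov [6]; see Bertoin and Gnedin [1] for the nonconservative case. Our contribution is the nonlinear estimate with lag-dependent coefficients and its consequences for Mamba.

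**Appendix organization.** Appendix A justifies the coordinates and constructs confining weights. Appendix B proves Theorem 1 and Corollary 2. Appendices C, D and E prove Theorems 3, 4 and 5.

## Appendix A. Derivation of the Averaging Form

**Step 1: Coordinates.** If $\dot u=P_uw$, then $\dot y=(w_\perp-yw_\parallel)/u_\parallel$, because the component along $u$ cancels. Taking $w=e^{-as}\kappa V(v)$ gives $f$, and hence (1) and (2).

**Step 2: Invariance.** Extend $k$ and $g$ outside $K$ by nearest-point projection. Then (2) is a locally Lipschitz ODE in the space of bounded Borel functions with the supremum norm. At each $x>0$ it has the form $\partial_ty=\Lambda(\bar g-y)$, where $\Lambda>0$ and $\bar g\in K$ is a weighted average of values of $g$. Variation of constants writes $y(x,t)$ as an average of $y_0(x)$ and points of $K$. Solutions therefore stay in $K$ and are global. The same argument applies to (1), and to any closed convex $K'\subset K$ with $g(K')\subset K'$.

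**Step 3: Realization by weights.**

**Lemma 6 (Prescribing the value map)** *Let $K$ be a closed ball, let $g_0$ be smooth with $g_0(K)\subset\operatorname{int}K$, and let $\eta>0$. For large $P$, there is a nonempty open set of weights with $V_\parallel>0$ over $K$ and*

$$\|k_0-1\|_{C^1(K^2)}+\|g-g_0\|_{C^1(K)}<\eta.$$

*For small $\eta$, any $a$, and $\theta$ near $0$, these blocks are confining with exponent $\max_K\|Dg_0\|+C\eta$, where $C$ depends only on $K$ and $g_0$.*

**Proof** We differentiate in the weights, as in [9]. The $C^1$-closed span of the functions $v\mapsto\mathrm{SiLU}\langle w,v\rangle$ contains all their $w$-derivatives at $w=0$. Since $\mathrm{SiLU}(r)=r/2+(r/2)\tanh(r/2)$, its Taylor coefficients of positive even order are all nonzero. On the sphere, where $1=\|v\|^2/d$, the closed span thus contains every even polynomial. The cap over $K$ is disjoint from its antipode, so a smooth function on it extends to a smooth even function on $\mathbb R^d$. Hence $V$ can approximate any smooth map on the cap in $C^1$.

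Let $S_B=S_C$ have first row $\gamma\mathbf e^\top$ and all other rows zero. The target value map

$$V(v)=\frac{\mathbf e+g_0(z)}{\gamma\,\mathrm{SiLU}(\gamma v_\parallel)}$$

gives $g=g_0$ and $k_0=(1+e^{-\gamma u_\parallel})^{-1}$. The latter tends to $1$ in $C^1$ as $\gamma\to\infty$. Fix a large $\gamma$ and approximate this target. The required inequalities are open in the weights. Finally, $D_yf_0=-I+O(\eta)$ and $D_zf_0=Dg_0+O(\eta)$, and $f=e^{-as}f_0$ when $\theta=0$. Continuity in $\theta$ gives the last assertion. ∎

## Appendix B. Proof of Theorem 1

**Step 1: A linear majorant.** Put $A(x)=\int_0^x\alpha$, $b(x)=\max_{s\le x}\beta(s)$ and $\alpha_0=\alpha(0)$. Both $\alpha$ and $\beta$ are Lipschitz, so we can fix $c>0$ with

$$A(x)\ge2cx,\qquad A(x)\ge\alpha_0x-Cx^2,\qquad b(x)\le\mu\alpha_0+Cx.\tag{8}$$

Define $\mathcal Lw=-Aw+b\int_0^xw$. This operator is bounded, and $e^{t\mathcal L}$ preserves positivity because $\mathcal L+\max A$ does.

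Let $y$ solve (2), and let a $K$-valued $\tilde y$ solve (2) with an added residual $R(x,t)$. Set $w=|y-\tilde y|$. Change the two state arguments of $f$ one at a time, and use the convexity of $K$. For each $x$ and almost every $t$, this gives $\partial_tw\le\mathcal Lw+|R|$. Integrating with the factor $e^{A(x)t}$ and iterating, we obtain

$$w(t)\le e^{t\mathcal L}w(0)+\int_0^te^{\tau\mathcal L}|R(t-\tau)|\,d\tau.\tag{9}$$

We next show that $e^{t\mathcal L}\varphi\le G_t\varphi$ for all bounded $\varphi\ge0$.

**Step 2: A supersolution for each source.** Fix the final depth $t>0$. For $0<\xi\le x$, set

$$\lambda_\xi=\frac1t-c\xi,\qquad q_\xi(x)=\frac{b(x)}{\lambda_\xi+A(x)},\qquad Z_\xi(x)=q_\xi(x)\exp\int_\xi^xq_\xi.$$

The denominator is at least $1/t+cx$ by (8). Since $\exp\int_\xi^xq_\xi=1+\int_\xi^xZ_\xi$, we have

$$(\lambda_\xi+A)Z_\xi=b\Big(1+\int_\xi^xZ_\xi\Big).$$

Define

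$$W(x,\tau)=e^{-A(x)\tau}\varphi(x)+\int_0^xe^{\lambda_\xi\tau}Z_\xi(x)\varphi(\xi)\,d\xi.$$

Using $\lambda_\xi\ge-A(\xi)$ and Fubini's theorem,

$$\partial_\tau W+AW=b\int_0^xe^{\lambda_\xi\tau}\Big(1+\int_\xi^xZ_\xi\Big)\varphi(\xi)\,d\xi\ \ge\ b\int_0^xW.$$

Also $W(\cdot,0)\ge\varphi$. Positivity of the semigroup gives $e^{t\mathcal L}\varphi\le W(\cdot,t)$.

**Step 3: The exponent.** Write $D=\lambda_\xi+A(x)$ and $D_0=1/t+\alpha_0x$. By (8), $D_0-D\le Cx^2+c\xi$, and both $D$ and $D_0$ are at least $cx$. Therefore

$$q_\xi(x)-\frac{\mu\alpha_0}{D_0}=\frac{b-\mu\alpha_0}{D}+\mu\alpha_0\frac{D_0-D}{DD_0}\le C+\frac{C\xi}{x^2}.$$

The integral of the right side over $[\xi,1]$ is bounded independently of $\xi$. It follows that

$$\exp\int_\xi^xq_\xi\le C\Big(\frac{1+\alpha_0xt}{1+\alpha_0\xi t}\Big)^\mu\le C(1+xt)^\mu.$$

Moreover, $q_\xi(x)\le Ct/(1+xt)$ and $e^{\lambda_\xi t}=e^{1-c\xi t}$. Thus $W(\cdot,t)\le G_t\varphi$. Taking $R=0$ in (9) proves the first assertion.

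**Step 4: The particle residual.** For $m\ge0$,

$$t\int_0^xe^{-c\xi t}\xi^m\,d\xi\le C_m\min(tx^{m+1},t^{-m})\le C_mx^m(1+xt)^{-m}.$$

Hence

$$G_t[\xi^m](x)\le C_mx^m(1+xt)^{\mu-1-m}.\tag{10}$$

For $x\in(s_{i-1},s_i]$, the sum in (1) is an integral over $[0,s_i]$ whose state arguments are exactly $y^{(T)}(x)$ and $y^{(T)}(\xi)$. Moving the endpoint to $x$ costs $O(\delta)$. So does replacing each lag $s_i-s_j$ by $x-\xi$. Thus $y^{(T)}$ solves (2) with $|R|\le C\delta$, and no spatial regularity is needed. By (10) with $m=0$, the residual contributes to (9) at most

$$C\delta\int_0^t(1+x\tau)^{\mu-1}d\tau\le C\delta\,t(1+xt)^{\mu-1}.$$

This proves Theorem 1. ∎

**Proof of Corollary 2** The bound in (i) is (10). For $\mu\ge1$ and $m=\lfloor\mu\rfloor$, it is at most $C(1+t)^{\mu-1-m}\to0$, because $x/(1+xt)\le1/(1+t)$. For $\mu<1$, take $m=0$ and use

$$\int_0^1t(1+xt)^{\mu-1}dx\le(1+t)^\mu/\mu.\tag{11}$$

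Part (ii) follows from Theorem 1 and (10) with $m=0$.

In (iii), the initial $L^1$ error is at most $\delta$ times the variation of $y_0$, so Theorem 1 and (11) give the first bound. For $\mu<1$, this also gives the uniform bound when $t\le1/\delta$. For larger $t$, restart both systems at depth $t-1/\delta$, where they differ by at most $\operatorname{diam}K$. Theorem 1 bounds their difference at depth $t$ by $C(1+x/\delta)^{\mu-1}$, whose integral is at most $C\delta^{1-\mu}$. ∎

## Appendix C. Proof of Theorem 3

**Step 1: The profile.** Since $f=e^{-as}f_0$, the block with $a=0$ is confining with the same exponent. Let $y^p$ be its solution with constant input $p$. For $0<\lambda\le1$, the function $y^p(\lambda x,t/\lambda)$ solves the same problem. By uniqueness, $y^p(x,t)=U_p(xt)$ with $U_p=y^p(1,\cdot)$. Equation (2) at $x=1$ is then (5). Conversely, any solution of (5) yields such a solution of (2), so $U_p$ is unique.

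We have $|y^p(x,h)-p|\le Cxh$. Apply Corollary 2(i), with $m=1$, to $y^p$ and its shift in depth by $h$. Dividing by $h$ and letting $h\to0$ gives $|U_p'(\zeta)|\le C(1+\zeta)^{\mu-2}$.

**Step 2: Restoring the decay.** Let $\rho(x)=(e^{ax}-1)/a$ and $\tilde y(x,t)=U_p(t\rho(x))$. Changing variables from $\xi$ to $\rho(\xi)$ and using (5),

$$\int_0^xe^{-a(x-\xi)}f_0\big(\tilde y(x,t),\tilde y(\xi,t)\big)\,d\xi=e^{-ax}\rho(x)\,U_p'(t\rho(x)).$$

So $\tilde y$ solves (2) with residual $R=(1-e^{-ax})\rho\,U_p'(t\rho)$. As $x\le\rho(x)\le e^ax$, we get $|R(x,t)|\le Cx^2(1+xt)^{\mu-2}$.

**Step 3: Propagating the residual.** For $0\le\tau\le t$ we have $1+\xi t\le(1+\xi(t-\tau))(1+\xi\tau)$. Also, $\xi/(1+\xi t)$ increases in $\xi$. Since $\mu<2$, for $\xi\le x$ these facts give

$$e^{-c\xi\tau}|R(\xi,t-\tau)|\le Ce^{-c\xi\tau/2}\xi^2(1+\xi t)^{\mu-2}\le Ce^{-c\xi\tau/2}\xi^\mu\Big(\frac{x}{1+xt}\Big)^{2-\mu}.$$

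Apply (10) with $m=\mu$ and with $c/2$ in place of $c$:

$$G_\tau|R(t-\tau)|(x)\le\frac{Cx^2(1+xt)^{\mu-2}}{1+x\tau}.$$

The integral over $\tau\in[0,t]$ is at most $Cx(1+xt)^{\mu-2}\log(1+xt)$. The initial difference is at most $x\operatorname{Lip}y_0$, and (10) with $m=1$ controls its contribution. Now (9) gives (6). Uniformly in $x$, this bound is $O(t^{\max(\mu,1)-2}\log t)$. ∎

## Appendix D. Proof of Theorem 4

**Step 1: The block.** Choose $\gamma\in(\nu,\mu)$ with $\gamma\ne1$. Apply Lemma 6 to $g_0=\gamma\tanh$ on $K=[-\gamma-1,\gamma+1]$. For small $\eta$, the block has exponent $\mu$, and $g$ is strictly increasing with a fixed point $y_*$ near $0$ at which $g'(y_*)>\nu$. Translate the coordinate so that $y_*=0$. The interval $K_+=K\cap[0,\infty)$ is invariant by Appendix A.

Let $k_*=k(0;0,0)$, and choose $\alpha_1>k_*$ with $\alpha_1\nu<k_*g'(0)$. We claim that there are $r>0$ and $x_0\in(0,1/4]$ such that

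$$f(s;y,z)\ge\alpha_1\big(\nu\min(z,r)-y\big)\qquad(s\le2x_0,\ \ 0\le y\le r,\ \ z\in K_+).\tag{12}$$

By continuity, $k\le\alpha_1$ and $k\,g(z)\ge\alpha_1\nu z$ when $s$ is small and $y,z$ lie in some interval $[0,r_1]$. This gives (12) for $z\le r_1$ and any $r\le r_1$. For $z\ge r_1$ and small $r$, we have $f\ge(\min k)(g(r_1)-r)\ge\alpha_1\nu r$. The claim follows.

**Step 2: A solvable linear equation.** Fix $t\ge t_0:=4/x_0$. Put $\varphi=y_0\mathbf 1_{[0,1/t]}$ and $Q=t^\nu\int\varphi$. The equation $\partial_\tau w=\alpha_1(-xw+\nu\int_0^xw)$ with initial value $\varphi$ has the solution

$$w(x,\tau)=e^{-\alpha_1x\tau}\varphi(x)+\nu\alpha_1\tau\int_0^xe^{-\alpha_1\xi\tau}\,\Phi\big(\alpha_1(x-\xi)\tau\big)\varphi(\xi)\,d\xi,$$

where $\Phi(\zeta)={}_1F_1(1-\nu;2;-\zeta)$. Indeed, substitution reduces this to $(\zeta\Phi)'=1-\zeta\Phi+\nu\int_0^\zeta\Phi$, which is Kummer's equation integrated once.

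Kummer's transformation and the large-argument expansion [11] give

$$\Phi(\zeta)=e^{-\zeta}{}_1F_1(1+\nu;2;\zeta)>0,\qquad \Phi(\zeta)\sim\zeta^{\nu-1}/\Gamma(1+\nu).$$

Thus $\Phi\asymp(1+\zeta)^{\nu-1}$ on $[0,\infty)$, and

$$w\le C_1(1+Q)\ \text{ on }[0,x_0]\times[0,t],\qquad w\ge cQ\ \text{ on }[x_0/2,x_0]\times[t-1,t].\tag{13}$$

For $\nu<1$, the upper bound uses $\Phi\le C$ and $\tau\int e^{-\alpha_1\xi\tau}\varphi\le C$. We may assume $C_1\ge r$.

**Step 3: Comparison.** We treat both systems together, setting $\delta=0$ for (2) and assuming $t\delta\le1$ for (1). In particular $\delta\le x_0$. Wherever $x\le x_0$ and $y(x,\tau)\le r$, inequality (12) gives

$$\partial_\tau y\ge\alpha_1\Big(-(x+\delta)y+\nu\int_0^x\min(y,r)\Big).$$

The function

$$\underline w=\frac{r\,e^{-\alpha_1\delta\tau}}{C_1(1+Q)}\,w$$

is at most $r$ on $[0,x_0]\times[0,t]$, satisfies this relation with equality, and starts below $y$. So $h=(\underline w-y)_+$ vanishes initially and satisfies $\partial_\tau h\le\alpha_1\nu\int_0^xh$ for almost every $\tau$. Grönwall's inequality gives $h=0$. By (13), $y\ge c\min(1,Q)$ on $[x_0/2,x_0]\times[t-1,t]$.

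Finally, $g(z)\ge cz$ on $K_+$, so $f\ge cz-Cy$ on $[0,1]\times K_+^2$. For $x\ge1/2$ this gives $\partial_\tau y\ge-Cy+c\int_{x_0/2}^{x_0}y$. Integrating over $[t-1,t]$ proves (7).

**Step 4: Consequences.** For $y_0=\varepsilon x^m$, we have $Q=\varepsilon t^{\nu-m-1}/(m+1)\to\infty$. This proves (i).

For (ii), let $\chi_n$ be the tent function of height $1$, center $2^{-n}$ and half-width $e^{-2^n}$. Take $y_0=\varepsilon\sum_{n\ge1}n^{-2}\chi_n$, which is continuous and has bounded variation. Comparing with the zero solution by Theorem 1 and (11),

$$\|y(t)\|_{L^1}\le C(1+t)^\mu\sum_n\exp\big(-ct\,2^{-n-1}-2^n\big).$$

This decays faster than every power of $t$. For $T=2^n$, however, token 1 starts at $\varepsilon n^{-2}$. So (7) gives

$$\|y^{(T)}(t)\|_{L^1}\ge c\min\{1,\ t^\nu/(T\log^2T)\},\qquad t_0\le t\le T.$$

Substituting the two stated depths proves (ii). ∎

## Appendix E. Proof of Theorem 5

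Both examples come from Lemma 6 with $\theta=0$. In this appendix, $\bar g(\zeta)=\zeta^{-1}\int_0^\zeta g(U)$ is the unweighted mean. Equation (5) gives

$$U'=\bar g-U+E,\qquad \zeta\bar g'=g(U)-\bar g,\qquad |E|\le\eta\operatorname{diam}K.\tag{14}$$

**Step 1: A block with two stable equilibria.** Fix $\gamma\in(1,\mu)$. For small $\varepsilon_0>0$, choose a smooth $F$ with $\max|F'|<\mu$ such that

$$F(y)=-y\ \ (y\ge-\varepsilon_0),\qquad F(y)=-\gamma\ \ (y\le-1),\qquad |F|\le2\ \text{ on }(-\infty,0].$$

Take $K=[-2,1]$, $I=(1/4,3/4)$ and $g_0(y)=\ell F(y/\ell)$. We choose $\ell$ small, and then $\eta$ much smaller. The block is confining with exponent $\mu$, and $|g'|\le\mu$.

**Step 2: The profile overshoots.** As $\ell,\eta\to0$, the function $f_0$ converges uniformly to the Lipschitz function $-\max(z,0)-y$. For this limit and $p\in I$, the profile on $[0,1]$ is

$$U=p(1-\zeta)e^{-\zeta},\qquad \bar g=-pe^{-\zeta}.$$

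For $\zeta>1$ it continues with $\bar g=-p/(e\zeta)$ and $U=\int_1^\zeta e^{\sigma-\zeta}\bar g(\sigma)\,d\sigma<0$. Grönwall's inequality for (5) on $[0,2]$ therefore gives $U(2),\bar g(2)\le-c_0$ for the actual block. Here $c_0>0$ is independent of $p\in I$ and of small $\ell,\eta$. Require $\gamma\ell<c_0$.

At $\zeta=2$, the pair $(U,\bar g)$ then lies in the region

$$U<-\ell,\qquad \bar g<-(1+\gamma)\ell/2.$$

It cannot leave. By (14), on the first boundary $U'\le3\eta-(\gamma-1)\ell/2<0$, and on the second $\zeta\bar g'\le\eta-(\gamma-1)\ell/2<0$.

On $[-2,-\ell]$, the map $g$ is an $\eta$-contraction with a fixed point $y_{\rm V}=-\gamma\ell+O(\eta)$. By Theorem 3, $U'\to0$. Hence, by (5), $U(\zeta)$ differs by $o(1)$ from an average of $g(U)$ over $[0,\zeta]$, with weights between $1-\eta$ and $1+\eta$. Any fixed initial segment has vanishing weight in this average, so

$$\limsup|U-y_{\rm V}|\le\eta\limsup|U-y_{\rm V}|.$$

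Thus $U\to y_{\rm V}$. Corollary 2(ii) and Theorem 3 give the second limit in (i).

**Step 3: The particles do not overshoot in the limit.** On $[-\varepsilon_0\ell,1]$, the function $g(y)-y$ is decreasing and has one zero $y_{\rm P}=O(\eta)$, distinct from $y_{\rm V}$. For large $T$, token 1 starts in $I$, so it converges to $y_{\rm P}$.

Suppose that tokens $1,\dots,i-1$ converge to $y_{\rm P}$, and put $h=y_i-y_{\rm P}$. Up to an error that vanishes as $t\to\infty$, each of them pulls $y_i$ toward $y_{\rm P}$. Keeping only token $i-1$ and the self-interaction,

$$\frac{d|h|}{dt}\le\frac1T\Big[-(1-\eta)e^{-a/T}+(1+\eta)(\mu-1)\Big]|h|+o(1).$$

Since $\mu<2$, the bracket is negative for small $\eta$ and large $T$. So $h\to0$, and induction proves the first limit in (i).

**Step 4: A rotating block.** Identify $\mathbb R^2$ with $\mathbb C$, and let $K=\{|y|\le2\}$. Take

$$g_0(y)=y+\varepsilon J(y),\qquad J(y)=(1-|y|^2+\mathrm i)\,y,\qquad \eta=\varepsilon^2.$$

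For small $\varepsilon$, $g_0$ maps $K$ into its interior, and the block has exponent $1+C\varepsilon<\mu$. Constants in this step do not depend on $\varepsilon$.

Put $D=\bar g-U$. From (14),

$$(\zeta D)'+\zeta D=g(U)-U-\zeta E,$$

so $|D|\le C\varepsilon/(1+\zeta)+C\varepsilon^2$. Let $X=U+\zeta D/(1+\zeta)$, which lies in $K$, and let $\tau=\log(1+\zeta)$. Direct differentiation gives

$$\frac{dX}{d\tau}=g(U)-U+E+\frac{D}{1+\zeta}=\varepsilon J(X)+O(\varepsilon^2+\varepsilon e^{-2\tau}).$$

Write $X=re^{\mathrm i\phi}$. While $r\in[1/2,3/2]$,

$$\frac{d|r-1|}{d\tau}\le-\frac34\varepsilon|r-1|+C(\varepsilon^2+\varepsilon e^{-2\tau}),\qquad \frac{d\phi}{d\tau}=\varepsilon+O(\varepsilon^2+\varepsilon e^{-2\tau}).$$

If $3/4<|p|<5/4$, the first inequality gives $|r-1|\le1/4+C\varepsilon$ for all $\tau$. Since $|U-X|\le C\varepsilon$, it follows that $1/2<|U_p|<3/2$ and

$$\arg U_p(\zeta)=\arg p+\big(\varepsilon+O(\varepsilon^2)\big)\log(1+\zeta)+O(\varepsilon).$$

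Theorem 3 transfers this rotation to $y(x,t)$ for every $x>0$. Finally, $U_p(\zeta)$ is jointly continuous in $(p,\zeta)$, equals $p$ at $\zeta=0$, and never vanishes for $|p|=1$. The winding number is therefore always one, which proves (ii). ∎
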